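# Split linearized robust counterparts of two-stage robust optimization problems, with a sharp guarantee for budgeted packing recourse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ardestani-Jaafari and Delage showed that linearizing the adversarial problem of a two-stage robust linear program, with a bound on its dual variables, amounts to using affine decision rules on a penalized problem. We linearize each dual equation separately. Under their assumptions, the resulting "split" model still has polynomial size and is never more conservative than their linear models. It is equivalent to optimizing, on the same penalized problem, over all rules that assign to each recourse variable an interval with a convex lower and a concave upper endpoint. Now suppose that the recourse is a packing or capacitated covering problem in $n$ variables, with at most one uncertain parameter per constraint and an integer budget of adverse deviations. The model then bounds the worst-case shortfall within a factor $(1+o(1))\ln n/\ln\ln n$, and no polynomial-time bound has a smaller leading constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On the same class, the earlier linear and semi-definite models can be off by a factor linear in $n$, whichever valid linear inequalities are imposed on the dual variables.

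**Keywords:** Two-stage robust optimization, linearized robust counterpart, set-valued decision rules, approximation guarantees

## 1 Introduction

Many plans are made in two steps: capacity is committed first, and operations are adjusted once supply or demand is known. With fixed recourse and right-hand side uncertainty, the adjustable robust optimization model of Ben-Tal et al. (2004) for such plans reads

$$\underset{x\in\mathcal X}{\text{maximize}}\quad g(x):=c^\top x+\min_{\zeta\in\mathcal U}\phi(x,\zeta),\qquad \phi(x,\zeta):=\max\{d^\top y: By\le h(x,\zeta)\}.\tag{1}$$

Here $B\in\mathbb R^{m\times n}$, $\mathcal U\subset\mathbb R^{n_\zeta}$, and $h(x,\zeta):=b-Ax+\Psi(x)\zeta$ with $\Psi$ affine. The problem is NP-hard. The usual remedy is the affinely adjustable robust counterpart (AARC), which makes $y$ an affine function of $\zeta$.

Ardestani-Jaafari and Delage (2019) recovered AARC by applying the linearization technique of Sherali and Alameddine (1992) to the adversarial problem. They then added a bound $u$ on the dual recourse variables. Their modified linearized robust counterpart (MLRC) is always feasible, is at least as tight as AARC, and is equivalent to

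$$\begin{aligned}\underset{x\in\mathcal X,\ t,\ y(\cdot),\ z(\cdot)}{\text{maximize}}\quad&c^\top x+t\\ \text{subject to}\quad&d^\top y(\zeta)-u^\top z(\zeta)\ge t,\quad By(\zeta)\le h(x,\zeta)+z(\zeta),\quad z(\zeta)\ge0,\quad\forall\zeta\in\mathcal U,\end{aligned}\tag{2}$$

with $y(\cdot)$ and $z(\cdot)$ affine (their Propositions 4 and 5 and Corollary 1). They also gave a semi-definite version, SDP-LRC, and asked in their Remark 1 for better valid inequalities on the dual variables.

Zhen et al. (2022) extended the equivalence between linearization and affine rules to convex sets. Exact models are available through copositive programming (Xu and Burer 2018), Fourier–Motzkin elimination (Zhen et al. 2018) and double description (Tawarmalani 2024), but are intractable in general. For covering recourse without upper bounds, El Housni and Goyal (2021) proved that AARC is an $O(\log n/\log\log n)$-approximation under budgeted uncertainty. This matches the order of a hardness result of Feige et al. (2007). The following example shows that none of AARC, MLRC and SDP-LRC retains such a guarantee when recourse variables are bounded on both sides.

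**Example 1 (Assembly under supply disruptions)** *Each of $M\ge3$ products needs $\ell\ge2$ dedicated parts. A small amount of each part can also be used for an accessory. For $0<\eta<1$, the recourse problem is*

$$\max\Big\{\sum_k y_k+\sum_{k,j}y'_{kj}\ :\ y_k+\eta y'_{kj}\le1-\zeta_{kj},\ \ 0\le y_k\le1,\ \ 0\le y'_{kj}\le\eta\Big\},$$

*where $\zeta\in[0,1]^{M\ell}$ and $\sum_{k,j}\zeta_{kj}\le2$. A feasible affine rule $y_k(\cdot)$ vanishes on each facet $\zeta_{kj}=1$ and is therefore zero. The accessories force large penalties, and the values of MLRC and SDP-LRC tend to zero with $\eta$ (Proposition 4). Yet $y'=0$, together with any choice of*

$$y_k\in\Big[\max\Big\{0,\ 1-\sum_j\zeta_{kj}\Big\},\ \ 1-\max_j\zeta_{kj}\Big],\tag{3}$$

*is feasible and earns at least $M-2$.*

We introduce a split linearized robust counterpart (SLRC) that finds rules such as (3) for an arbitrary recourse matrix. Our contributions are as follows.

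- Under the assumptions used for MLRC, we show that a model of polynomial size solves (2) over *all interval-valued rules with a convex graph*. Affine rules are the case in which every interval is a point. Grouping the variables into blocks gives tighter models, and a single block is exact.
- For packing recourse with at most one uncertain parameter per constraint and an integer budget, we show that SLRC bounds the worst-case shortfall within a factor $\alpha_n\sim\ln n/\ln\ln n$. Here $\alpha_n<10$ for $n\le10^6$. The factor is constant if each parameter affects boundedly many variables. The leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- On the same class, we show that MLRC, SDP-LRC and their analogues of any fixed degree can be off by a factor $\Omega(n)$, even with the best valid inequalities on the dual variables.

Several ingredients have precedents. Intersecting the convex hulls of small rank-one systems is an established device in bilinear programming (Dey et al. 2020). Deflected and truncated affine rules appear in Chen et al. (2008) and See and Sim (2010), and constant boxes of recourse decisions appear in Cho et al. (2019). Gorissen and den Hertog (2013) use Fenchel duality to relate sums of maxima to affine rules. Our sampling argument follows Althöfer (1994) and the rounding of El Housni et al. (2024). Trading value against budget is familiar from interdiction (Chestnut and Zenklusen 2017).

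Section 2 derives the model and its decision rule interpretation. Section 3 presents the guarantees and their limits, Section 4 treats other uncertainty sets, and Section 5 concludes. Two longer proofs are in the appendices.

## 2 The split linearized robust counterpart model

We keep the assumptions under which MLRC was derived.

**Assumption 1** *The set $\mathcal U=\{\zeta:P\zeta\le q\}$ is non-empty and bounded.*

**Assumption 2** *The function $\phi$ is finite on $\mathcal X\times\mathcal U$.*

**Assumption 3** *A vector $u$ is known such that, for every $(x,\zeta)\in\mathcal X\times\mathcal U$, the dual recourse problem $\min\{\lambda^\top h(x,\zeta):B^\top\lambda=d,\ \lambda\ge0\}$ has an optimal solution $\lambda\le u$.*

Evaluating $g(x)$ thus means minimizing $\lambda^\top h(x,\zeta)$ over $\zeta\in\mathcal U$ and dual feasible $\lambda\le u$. Let $\tilde B$ be $B$ with $-d^\top$ added as row $0$. Dual feasibility then says that $(1,\lambda)$ is non-negative and orthogonal to every column of $\tilde B$.

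Fix a partition $\mathcal P$ of $\{1,\dots,n\}$ into blocks. For $S\in\mathcal P$, let $\tilde B_S$ consist of the columns in $S$. Let $\mathcal R_S$ contain one generator of each extreme ray of $\{\mu\ge0:\tilde B_S^\top\mu=0\}$. By Farkas' lemma,

$$\exists v:\ \tilde B_Sv\le a\qquad\Longleftrightarrow\qquad r^\top a\ge0\quad\forall r\in\mathcal R_S.\tag{4}$$

An extreme ray is determined by its support, which has at most $|S|+1$ elements. Our default partition consists of singletons, for which

$$\mathcal R_{\{k\}}=\{e_i:\tilde B_{ik}=0\}\cup\{e_i/\tilde B_{ik}-e_j/\tilde B_{jk}:\tilde B_{ik}>0>\tilde B_{jk}\}.$$

For each block, write $(1,\lambda)=\sum_{r\in\mathcal R_S}\omega_{Sr}r$ with $\omega\ge0$. Multiply these equations by $\zeta$, and replace $\zeta\lambda^\top$ by $\Delta$ and $\omega_{Sr}\zeta$ by $\xi_{Sr}$. With

$$\mathcal K:=\{(\omega,\omega\zeta):\omega\ge0,\ \zeta\in\mathcal U\}=\{(\omega,\xi):\omega\ge0,\ P\xi\le\omega q\},$$

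this gives the relaxation

$$\begin{aligned}g_{\rm SLRC}(x):=\min\quad&c^\top x+(b-Ax)^\top\lambda+\operatorname{tr}(\Psi(x)\Delta)\\ \text{subject to}\quad&\begin{bmatrix}1&\lambda^\top\\ \zeta&\Delta\end{bmatrix}=\sum_{r\in\mathcal R_S}\begin{bmatrix}\omega_{Sr}\\ \xi_{Sr}\end{bmatrix}r^\top&&\forall S\in\mathcal P\\ &(\omega_{Sr},\xi_{Sr})\in\mathcal K&&\forall S\in\mathcal P,\ r\in\mathcal R_S\\ &(u_i-\lambda_i,\ u_i\zeta-\Delta_{:i})\in\mathcal K&&\forall i=1,\dots,m.\end{aligned}\tag{5}$$

**Proposition 1** *Under Assumptions 1–3, for every $x\in\mathcal X$ the value $g_{\rm SLRC}(x)$ is finite and at most $g(x)$. It equals the optimal value of*

$$\begin{aligned}\underset{t,\ z(\cdot),\ a^S(\cdot)}{\text{maximize}}\quad&c^\top x+t&&&&\text{(6a)}\\ \text{subject to}\quad&\sum_{S\in\mathcal P}a^S(\zeta)\le\begin{bmatrix}-t-u^\top z(\zeta)\\ h(x,\zeta)+z(\zeta)\end{bmatrix}&&\forall\zeta\in\mathcal U&&\text{(6b)}\\ &r^\top a^S(\zeta)\ge0&&\forall\zeta\in\mathcal U,\ S\in\mathcal P,\ r\in\mathcal R_S&&\text{(6c)}\\ &z(\zeta)\ge0&&\forall\zeta\in\mathcal U,&&\text{(6d)}\end{aligned}$$

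*where $z(\cdot)$ and the $a^S(\cdot)$ are affine.*

**Proof.** A worst-case pair $(\zeta,\lambda)$ with $\lambda\le u$, together with the true products, is feasible in (5) and has value $g(x)$. Hence $g_{\rm SLRC}(x)\le g(x)$.

An affine function is non-negative on $\mathcal U$ exactly when its coefficient vector lies in the dual cone of $\mathcal K$. Give row $i$ of (6b) the multiplier $M_i\in\mathcal K$, and give (6c) the multipliers $(\omega_{Sr},\xi_{Sr})\in\mathcal K$. Stationarity in $t$ gives $M_0=(1,\zeta)$ for some $\zeta$. Write $M_i=(\lambda_i,\Delta_{:i})$ for $i\ge1$. Stationarity in $a^S$ gives the equation of (5) for block $S$, which already implies $M_i\in\mathcal K$. Stationarity in $z_i$ gives $u_iM_0-M_i\in\mathcal K$. Thus (5) is the conic dual of (6).

Problem (6) is strictly feasible: take $a^S\equiv\mathbf 1$, then a large constant $z$, then a sufficiently negative $t$. Since (5) is feasible, the two values are finite and equal. □

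The SLRC model maximizes (6) jointly over $x\in\mathcal X$. With singleton blocks it has $O(nm^2)$ robust linear constraints, so it is a linear program of polynomial size when $\mathcal X$ is polyhedral. The size stays polynomial for blocks of bounded size.

One can read $a^S(\zeta)$ as an affine allocation of resources to block $S$, within which the block adapts freely. The next definition identifies the policies that this produces.

**Definition 1** *A* product rule *is a set-valued map $Y(\zeta)=\prod_{S\in\mathcal P}Y_S(\zeta)$ in which each $Y_S(\zeta)\subseteq\mathbb R^S$ is non-empty for all $\zeta\in\mathcal U$ and each graph $\{(\zeta,v):\zeta\in\mathcal U,\ v\in Y_S(\zeta)\}$ is convex. It is feasible in (2) if the constraints hold for every $y\in Y(\zeta)$.*

For singleton blocks, each factor is an interval with a convex lower and a concave upper endpoint. No parametric form is imposed on the endpoints.

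**Proposition 2** *Under Assumptions 1–3, SLRC is equivalent to solving (2) over all product rules, with $z(\cdot)$ affine. The two problems have the same feasible triples $(x,t,z)$, and hence the same optimal value and the same optimal first-stage decisions.*

**Proof.** Let $\tilde h(\zeta)$ be the right-hand side of (6b). Apart from $z\ge0$, the constraints of (2) read $\tilde By\le\tilde h(\zeta)$.

Given a solution of (6), set $Y_S(\zeta):=\{v:\tilde B_Sv\le a^S(\zeta)\}$. These sets are non-empty by (4), and their graphs are convex. By (6b), every $y$ in their product satisfies $\tilde By\le\tilde h(\zeta)$.

Conversely, let $Y$ be a feasible product rule. Fix a row $i$ and define

$$f_S(\zeta):=\sup\{(\tilde B_Sv)_i:v\in Y_S(\zeta)\}>-\infty .$$

Because $Y(\zeta)$ is a product, $\sum_Sf_S\le\tilde h_i$ on $\mathcal U$. Each $f_S$ is therefore finite, and it is concave because the graph of $Y_S$ is convex.

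Let $F_S$ equal $-f_S$ on $\mathcal U$ and $+\infty$ elsewhere, and write $\tilde h_i(\zeta)=p_0-p^\top\zeta$. Then $(\sum_SF_S)^*(p)\le p_0$. For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar 1970, Theorem 16.4). Hence $p=\sum_Sp_S$ for some vectors $p_S$ with $\sum_SF_S^*(p_S)\le p_0$. The affine functions

$$a^S_i(\zeta):=F_S^*(p_S)-p_S^\top\zeta$$

satisfy $a_i^S\ge f_S$ on $\mathcal U$ and $\sum_Sa^S_i\le\tilde h_i$.

Doing this for every row yields (6b). Any $v\in Y_S(\zeta)$ satisfies $\tilde B_Sv\le a^S(\zeta)$, so (6c) follows from (4). □

**Corollary 1** *Under Assumptions 1–3, $g_{\rm AARC}\le g_{\rm MLRC}\le g_{\rm SLRC}\le g$ on $\mathcal X$. Merging blocks never decreases $g_{\rm SLRC}$, and a single block gives $g_{\rm SLRC}=g$. For every $S\in\mathcal P$, SLRC is at least as tight as eliminating the variables of $S$ by the Fourier–Motzkin method and using affine rules for the others.*

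**Proof.** Affine rules are product rules, and a product rule remains one when blocks are merged. If the variables outside $S$ are affine, let $Y_S(\zeta)$ be the set of all feasible completions with objective value at least $t$. Its graph is convex. This proves the last claim and, for $S=\{1,\dots,n\}$, exactness. □

Successive eliminations can square the number of constraints at each step. In SLRC, the sizes contributed by the blocks only add up.

**Remark 1** *Fixing $z=0$ in (6) gives a model that needs no bound $u$, and every selection from its product rule is an implementable policy. One may also append the constraints of SDP-LRC to (5), which gives a conservative model at least as tight as both.*

**Remark 2** *Suppose that column $k$ of $\tilde B$ has exactly one positive entry, or exactly one negative entry, in row $i$. Then $a_i^{\{k\}}(\zeta)/\tilde B_{ik}$ is an affine selection from its interval. If this holds for all columns, singleton blocks give nothing beyond affine rules. This is the case in the multi-item newsvendor problem.*

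## 3 Performance guarantees for packing recourse

We now quantify the improvement on a class that contains Example 1. It also contains location-transportation and assembly problems with downward demand deviations.

**Assumption 4** *We have $\mathcal U\subseteq[0,1]^{n_\zeta}$ and*

$$\phi(x,\zeta)=\max\{d^\top y:Hy\le\hat h(x,\zeta),\ 0\le y\le\kappa\},\qquad H\ge0,\quad d>0,\quad\kappa\ge0.$$

*There are disjoint sets of rows $J_1,\dots,J_{n_\zeta}$ such that $\zeta_f$ affects only the rows in $J_f$. For $x\in\mathcal X$, the affine map $\hat h(x,\cdot)$ is non-increasing and non-negative on $[0,1]^{n_\zeta}$.*

Let $D:=d^\top\kappa$, and call $D-\phi(x,\zeta)$ the *shortfall*. Substituting $w=\kappa-y$ shows that the shortfall is the cost of the capacitated covering problem

$$\min\{d^\top w:Hw\ge H\kappa-\hat h(x,\zeta),\ 0\le w\le\kappa\}.$$

Let $N_f$ be the set of variables that appear in the rows $J_f$, and let $s\ge1$ bound all $|N_f|$. We fix $x\in\mathcal X$ and write

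$$\psi:=g_{\rm SLRC}(x)-c^\top x,\qquad\mathcal U_\Gamma:=\{\zeta\in[0,1]^{n_\zeta}:\mathbf 1^\top\zeta\le\Gamma\},\qquad\phi_\Gamma:=\min_{\zeta\in\mathcal U_\Gamma}\phi(x,\zeta).$$

Finally, let $I(\alpha):=\alpha\ln\alpha-\alpha+1$, and let $\alpha_n\ge1$ solve $I(\alpha_n)=\ln n$. Then $\alpha_n=(1+o(1))\ln n/\ln\ln n$.

### 3.1 Exploiting interval rules

**Proposition 3** *Let Assumptions 1–4 hold with $\mathcal U=\mathcal U_\Gamma$ for a positive integer $\Gamma$. Then*

$$D-\phi_\Gamma\ \le\ D-\psi\ \le\ \min\{\alpha_n,\ 2+\alpha_s\}\,(D-\phi_\Gamma).\tag{7}$$

*Moreover, if a positive integer $\Gamma'$ and a number $\alpha>0$ satisfy $\Gamma'I(\alpha)\ge\Gamma\ln n$, then*

$$D-\psi\le\alpha\,(D-\phi_{\Gamma'})\quad\text{if }\alpha\ge1,\qquad\qquad\psi\ge\alpha\,\phi_{\Gamma'}\quad\text{if }\alpha\le1.\tag{8}$$

*These bounds already hold with singleton blocks and $z=0$.*

The proof divides the price vector $d$ among the nominal scenario and the individual deviations. Define

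$$K_0:=\{y\in[0,\kappa]:Hy\le\hat h(x,0)\},\qquad K_f:=\{y\in[0,\kappa]:H_{i:}y\le\hat h_i(x,e_f)\ \ \forall i\in J_f\}.$$

**Lemma 1** *Under Assumptions 1–4, there are $\hat\zeta\in\mathcal U$ and $\pi^0,\dots,\pi^{n_\zeta}\in[0,d]$, with $\pi^f$ supported on $N_f$ for $f\ge1$, such that*

$$\pi^0+\sum_{f\ge1}\hat\zeta_f\pi^f=d,\qquad\psi\ge\sigma_0+\sum_{f\ge1}\hat\zeta_f\sigma_f,\qquad\text{where }\ \sigma_f:=\max_{y\in K_f}(\pi^f)^\top y .$$

**Proof.** Choose $y^f\in K_f$ for all $f\ge0$. For $f\ge1$, let $w^f$ equal $(y^0-y^f)_+$ on $N_f$ and zero elsewhere. Then $0\le w^f\le y^0$ and $y^0-w^f\in K_f$. The intervals

$$Y_k(\zeta):=\Big[\max\Big\{0,\ y^0_k-\sum_f\zeta_fw_k^f\Big\},\ \ y_k^0-\max_f\zeta_fw_k^f\Big]$$

are non-empty and form a product rule. Every $y\in Y(\zeta)$ satisfies $0\le y\le y^0$, and hence all constraints that do not depend on $\zeta$. For $i\in J_f$,

$$H_{i:}y\le H_{i:}(y^0-\zeta_fw^f)\le(1-\zeta_f)\hat h_i(x,0)+\zeta_f\hat h_i(x,e_f)=\hat h_i(x,\zeta).$$

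The rule is thus feasible with $z=0$, and it earns at least $d^\top y^0-\sum_f\zeta_fd^\top w^f$. By Proposition 2,

$$\psi\ge\max_{(y^f)}\ \min_{\zeta,(\mu^f)}\Big\{d^\top y^0-\sum_{f\ge1}(\mu^f)^\top(y^0-y^f)\Big\},$$

where $\zeta\in\mathcal U$, $0\le\mu^f\le\zeta_fd$, and $\mu^f$ is supported on $N_f$. The expression is affine in each group of variables, and both domains are compact and convex. By the minimax theorem, some $(\hat\zeta,\mu)$ satisfies

$$\psi\ge\max_{y\in K_0}\Big(d-\sum_f\mu^f\Big)^{\!\top} y+\sum_f\max_{y\in K_f}(\mu^f)^\top y .$$

Since $K_0$ is down-closed in $\mathbb R^n_+$, the first term depends only on $(d-\sum_f\mu^f)_+$. Wherever $\sum_f\mu_k^f>d_k$, scale these entries down until equality holds. This leaves the first term unchanged and does not increase the others. Now set $\pi^0:=d-\sum_f\mu^f$ and $\pi^f:=\mu^f/\hat\zeta_f$, with $\pi^f:=0$ if $\hat\zeta_f=0$. □

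**Proof of Proposition 3.** Put $v_f:=(\pi^f)^\top\kappa-\sigma_f\ge0$. For $\rho>0$ and a vector $Z$ of non-negative integers, let $\zeta_Z$ be the indicator of the support of $Z$, and let

$$X_k:=\frac1{d_k}\Big(\pi_k^0+\frac1\rho\sum_fZ_f\pi_k^f\Big).$$

An optimal recourse $y$ for $\zeta_Z$ lies in $K_0$ and in every $K_f$ with $Z_f>0$. For these indices, $\sigma_f\ge(\pi^f)^\top y$ and $v_f\le(\pi^f)^\top(\kappa-y)$. Summing gives

$$v_0+\frac1\rho\sum_fZ_fv_f\le\big(\max_kX_k\big)\big(D-\phi(x,\zeta_Z)\big),\tag{9}$$

$$\sigma_0+\frac1\rho\sum_fZ_f\sigma_f\ge\big(\min_kX_k\big)\,\phi(x,\zeta_Z).\tag{10}$$

Suppose that $Z$ is random with mean $\rho\hat\zeta$. By Lemma 1, the left side of (9) then has mean at least $D-\psi$, and the left side of (10) has mean at most $\psi$.

Take $\rho:=\Gamma'/\Gamma$. Let $Z$ count the outcomes of $\Gamma'$ independent draws, each of which equals $f$ with probability $\hat\zeta_f/\Gamma$ and is void otherwise. Then $\zeta_Z\in\mathcal U_{\Gamma'}$. With $\beta_k:=\pi_k^0/d_k$, each draw adds to $\rho X_k$ a number in $[0,1]$ with mean $(1-\beta_k)/\Gamma$. Convexity of the exponential gives, for all real $\theta$,

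$$\ln\mathbb E\,e^{\theta\rho X_k}\le\theta\rho\beta_k+\rho(1-\beta_k)(e^\theta-1)\le\rho(e^\theta-1).\tag{11}$$

For $\theta=\ln\alpha$, Jensen's inequality yields

$$\mathbb E\max_k(\theta\rho X_k)\le\ln n+\rho(\alpha-1)\le\theta\rho\alpha .$$

Thus $\mathbb E\max_kX_k\le\alpha$ if $\alpha>1$, and $\mathbb E\min_kX_k\ge\alpha$ if $\alpha<1$. If $\alpha=1$, then $n=1$ and $\mathbb EX_1=1$. Taking expectations in (9) and (10) proves (8). The choice $\Gamma'=\Gamma$ gives the factor $\alpha_n$ in (7).

For the factor $2+\alpha_s$, keep $\Gamma'=\Gamma$. If draw $j$ has outcome $f_j$, let $Q_j$ be one plus the largest $X_k$ over $k\in N_{f_j}$, computed without draw $j$. An empty maximum counts as zero. Then $Q_j\ge X_k$ for $k\in N_{f_j}$, so $\sum_j\pi^{f_j}/Q_j\le d$, where the sum is over non-void draws. Arguing as for (9),

$$\sum_jv_{f_j}/Q_j\le D-\phi_\Gamma .$$

The preceding estimate, applied to at most $s$ coordinates, gives $\mathbb E[Q_j\mid f_j]\le1+\alpha_s$. By Jensen's inequality, $\sum_f\hat\zeta_fv_f\le(1+\alpha_s)(D-\phi_\Gamma)$. Also $v_0\le D-\phi_\Gamma$, because $\pi^0\le d$. Adding these two bounds completes the upper bound in (7). The lower bound is Proposition 1. □

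**Corollary 2** *In the setting of Proposition 3, suppose that the first-stage cost $-c^\top x$ is non-negative on $\mathcal X$. Then the worst-case total cost $D-g(\hat x)$ of an optimal SLRC decision $\hat x$ is within a factor $\min\{\alpha_n,2+\alpha_s\}$ of the optimum.*

**Proof.** For every $x\in\mathcal X$ we have $D-g(\hat x)\le D-g_{\rm SLRC}(\hat x)\le D-g_{\rm SLRC}(x)$. Now apply (7). □

Covering recourse without upper bounds is included by taking $\kappa$ large. Once those bounds are deleted, Remark 2 turns the interval rule into an affine one. For the sets $\mathcal U_\Gamma$, the guarantee of El Housni and Goyal (2021) therefore holds with the factor in (7).

### 3.2 Comparison with valid linear and conic inequalities

We compare SLRC with a benchmark that dominates the earlier models. Call a convex set $\Lambda\subseteq\mathbb R^m$ *valid* if it contains an optimal dual recourse solution for every $\zeta\in\mathcal U$. Let $\mathcal C_\ell(\Lambda)$ be the convex cone generated by the polynomials

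$$p_1(\zeta)\,p_2(\lambda)\,p_3(\zeta,\lambda)^2$$

of degree at most $\ell$, where $p_1\ge0$ on $\mathcal U$ and $p_2\ge0$ on $\Lambda$. Define

$$\psi_\ell(\Lambda):=\inf\big\{E[\lambda^\top h(x,\zeta)]:E[1]=1,\ E\ge0\text{ on }\mathcal C_\ell(\Lambda)\big\},$$

where $E$ ranges over linear functionals on the polynomials of degree at most $\ell$.

Let $\Lambda$ be the dual polyhedron cut by any valid linear inequalities, and let $\ell\ge2$. The moments of any such $E$ satisfy the constraints of the corresponding MLRC and SDP-LRC models. They also satisfy the linearization and moment relaxations of degree $\ell$ in $(\zeta,\lambda)$. None of these models gives a recourse bound above $\psi_\ell(\Lambda)$.

**Proposition 4** *Fix $M$ and $\ell$ in Example 1, and let $\varepsilon>0$. For all sufficiently small $\eta$, every valid set $\Lambda$ has $\psi_\ell(\Lambda)\le\varepsilon$, whereas SLRC with singleton blocks has $\psi\ge M-2$.*

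The proof is in Appendix A. In this example $n=M(\ell+1)$, and the true shortfall is at most $2+M\ell\eta$. The benchmark reports a shortfall of at least $M-\varepsilon$. Its worst-case ratio is therefore at least $n/(2\ell+2)$, which is $n/6$ for MLRC and SDP-LRC. Even an exact description of the convex hull of the dual vertices would not remove this gap.

### 3.3 Limits of tractable bounds

**Proposition 5** *Fix $\gamma\in(0,1)$. Consider the instances of Proposition 3 in which $\mathcal X$ is a single point and $n$ is sufficiently large.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm always returns a number $\hat\psi\le\phi_\Gamma$ with*

$$D-\hat\psi\le(1-\gamma)\frac{\ln n}{\ln\ln n}\,(D-\phi_\Gamma).$$

*(b) Let $\beta>0$ and $\Gamma':=\lfloor(1-\gamma)\Gamma\ln n\rfloor$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number $\hat\psi$ with $\beta\phi_{\Gamma'}\le\hat\psi\le\phi_\Gamma$.*

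The proof is in Appendix B. Part (a) shows that the leading constant of $\alpha_n$ is optimal. Part (b) explains why the revenue guarantee in (8) involves a larger budget. Since $I(\alpha)\to1$ as $\alpha\to0$, SLRC certifies a constant fraction of $\phi_{\Gamma'}$ as soon as $\Gamma'\ge(1+\gamma)\Gamma\ln n$.

## 4 SLRC for general uncertainty sets

The proofs of Propositions 1 and 2, Corollary 1 and Lemma 1 use only that $\mathcal U$ is non-empty, compact and convex. They hold for every such set, with $\mathcal K$ the cone over $\mathcal U$, MLRC read as (2), and suprema in place of maxima. The guarantees of Section 3 also have counterparts for several weighted budgets.

**Proposition 6** *Let Assumptions 2–4 hold with $\mathcal U=\{\zeta\in[0,1]^{n_\zeta}:G\zeta\le\mathbf 1\}$, where $G\in[0,1]^{L\times n_\zeta}$. Then*

$$D-\psi\le(2L+1)(\alpha_n+1)\Big(D-\min_{\zeta\in\mathcal U}\phi(x,\zeta)\Big).$$

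*Moreover, for $\varepsilon\in(0,1)$ and $\rho:=3\varepsilon^{-2}\ln((n+L)/\varepsilon)$,*

$$\psi\ge(1-\varepsilon)^2\min\{\phi(x,\zeta):\zeta\in[0,1]^{n_\zeta},\ G\zeta\le2\rho\mathbf 1\}.$$

**Proof.** In (9) and (10), let the $Z_f$ be independent Poisson variables with means $\rho\hat\zeta_f$. Estimate (11) still holds.

For the first claim, take $\rho=1$ and $w_f:=\max_lG_{lf}$, so that $w^\top\hat\zeta\le L$. Partition the support of $Z$ into groups of $w$-weight at most one, merging groups while possible. At most $1+2w^\top Z$ groups remain, and the indicator of each lies in $\mathcal U$. The componentwise minimum of their optimal recourses is feasible for $\zeta_Z$. The shortfall at $\zeta_Z$ is therefore at most $1+2w^\top Z$ times the worst shortfall on $\mathcal U$.

The Poisson identity $\mathbb E[Z_fF(Z)]=\hat\zeta_f\,\mathbb EF(Z+e_f)$ gives $\mathbb E[Z_f\max_kX_k]\le\hat\zeta_f(\alpha_n+1)$. Taking expectations in (9) proves the first claim.

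For the second claim, note that $(GZ)_l$ obeys the same final bound as $\rho X_k$ in (11) when $\theta>0$. Markov's inequality gives

$$\Pr[X_k<1-\varepsilon]\le e^{-\rho I(1-\varepsilon)}\le e^{-\rho\varepsilon^2/2},\qquad\Pr[(GZ)_l>2\rho]\le e^{-\rho I(2)}\le e^{-\rho/3}.$$

With probability at least $1-\varepsilon$, none of these $n+L$ events occurs. The left side of (10) is non-negative, so taking expectations finishes the proof. □

## 5 Conclusions

Linearizing the dual equations separately replaces the affine rules behind MLRC by all product rules, at polynomial cost for blocks of bounded size. For budgeted packing recourse with at most one uncertain parameter per constraint, this lowers the worst-case shortfall ratio from $\Omega(n)$ to $(1+o(1))\ln n/\ln\ln n$. That ratio is optimal for polynomial-time bounds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For general recourse matrices we prove equivalence and dominance, but no approximation ratio. We have not tested the model numerically.

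## Appendix A Proof of Proposition 4

The bound $\psi\ge M-2$ follows from (3) and Proposition 2.

We first find dual vectors that every valid set must contain. Write $\lambda_{kj}$ for the multipliers of the part constraints, and let $\nu_k(\lambda):=\sum_j\lambda_{kj}-1$. Suppose that only part $j$ of product $k$ is disrupted.

- If $0<\zeta_{kj}<1-\eta^2$, it is optimal to set $y_k=1-\zeta_{kj}-\eta^2$ and all accessories of product $k$ to $\eta$. Complementary slackness forces $\lambda_{k\cdot}=e_j$.
- If $1-\eta^2<\zeta_{kj}<1$, it is optimal to set $y_k=0$, $y'_{kj}=(1-\zeta_{kj})/\eta$ and the other accessories of product $k$ to $\eta$. Complementary slackness forces $\lambda_{k\cdot}=e_j/\eta$.

In both cases the other multipliers are forced as well. They equal $\nu_k(\lambda)$ for $y_k\ge0$, they equal $1-\eta\lambda_{kj'}$ for $y'_{kj'}\le\eta$, and they are zero otherwise. All are non-negative, which confirms optimality. The full dual vector is thus an affine function $T(\lambda)$, and its objective value is

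$$F_\eta(\zeta,\lambda):=\sum_{k,j}\lambda_{kj}(1-\zeta_{kj})+\eta\sum_{k,j}(1-\eta\lambda_{kj}).$$

The budget allows any one product to be in the second case while all others are in the first. It also allows all products to be in the first case. By convexity, a valid set contains $T(\Omega_\eta)$, where

$$\Omega_\eta:=\Big\{\lambda\ge0:\ \nu_k(\lambda)\ge0\ \ \forall k,\ \ \sum_k\nu_k(\lambda)\le1/\eta-1\Big\}.$$

To see this, normalize each $\lambda_{k\cdot}$ to have sum one. Give weight $\nu_k(\lambda)/(1/\eta-1)$ to the normalized vector with block $k$ divided by $\eta$, and give the remaining weight to the normalized vector itself.

Now suppose that $\psi_\ell(\Lambda)>\varepsilon$ for some valid sets along a sequence $\eta\to0$. Then the dual objective minus $\varepsilon$ lies in the closure of $\mathcal C_\ell(\Lambda)$. Otherwise a separating functional, perturbed by a small point evaluation and normalized, would contradict $\psi_\ell(\Lambda)>\varepsilon$. Substituting $T$, we obtain polynomials in $\mathcal C_\ell(\Omega_\eta)$ that converge to $F_0-\varepsilon$.

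By Carathéodory's theorem, each of these polynomials is a sum of a fixed number of terms $\theta p_1p_2p_3^2$, with $\theta\ge0$ and factors of unit coefficient norm. For $\eta\le1/2$, the terms are non-negative on the full-dimensional compact set $\mathcal U\times\Omega_{1/2}$, and their sum is bounded there. Products of such factors have norm bounded away from zero, so the coefficients $\theta$ are bounded. Passing to a subsequence gives

$$F_0-\varepsilon\in\mathcal C_\ell(\Omega_0),\qquad\Omega_0:=\{\lambda\ge0:\nu_k(\lambda)\ge0\ \ \forall k\}.$$

For $\zeta\in\mathcal U$ and $\lambda>0$, every term of this representation is non-negative and $O(\tau)$ at $(\zeta,\tau\lambda)$ as $\tau\to\infty$. Each non-zero term therefore has degree at most one in $\lambda$. Its factor $p_3$ does not depend on $\lambda$, and its factor $p_2$ is affine. Applying Farkas' lemma to each non-constant $p_2$ gives

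$$F_0-\varepsilon=R_0(\zeta)+\sum_{k,j}R_{kj}(\zeta)\lambda_{kj}+\sum_ky_k(\zeta)\nu_k(\lambda).$$

All coefficient polynomials here are non-negative on $\mathcal U$, and $\deg y_k\le\ell-1$.

Comparing coefficients gives $y_k+R_{kj}=1-\zeta_{kj}$ and $\sum_ky_k=\varepsilon+R_0$. By the first identity, $y_k$ vanishes on the $\ell$ facets $\zeta_{kj}=1$ of $\mathcal U$. It is therefore divisible by $\prod_j(1-\zeta_{kj})$, and its degree forces $y_k=0$. This contradicts the second identity. □

## Appendix B Proof of Proposition 5

Since $\phi$ is concave in $\zeta$, the worst case for an integer budget occurs at a binary scenario.

**Part (b).** Given a set cover instance with $n$ elements, take $d=\kappa=\mathbf 1$ and impose $y_k\le1-\zeta_f$ whenever set $f$ contains element $k$. Then $\phi_\Gamma=0$ exactly when at most $\Gamma$ sets form a cover. The least $\Gamma$ for which the algorithm returns $\hat\psi\le0$ satisfies $\Gamma\le\mathrm{OPT}\le(1-\gamma)\Gamma\ln n$. Approximating the optimum within this factor is NP-hard (Dinur and Steurer 2014, Corollary 1.5).

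**Part (a).** We adapt the partition systems of Feige (1998) and Moshkovitz (2015). The notation below is local to this proof.

*Label cover.* An instance is a bipartite multigraph with an alphabet $\Sigma$ and a map $p_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e$ if $p_e$ sends the left label to the right label. The value is the largest fraction of satisfied edges. For instances of size $N$ with $|\Sigma|\le N$ and any constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c}$ (Dinur and Steurer 2014, Corollary 1.4). We take $c=10$ and $L:=\lceil\ln N\rceil$.

We may assume that the graph is unweighted and left-regular. First replace an edge of probability $\mu$ by $\lfloor2N\mu\rfloor$ copies. Then replace a left vertex of degree $\delta$ by $\delta$ copies, each with $2N$ edges obtained by cycling through the original ones. Each step preserves value $1$ and at most doubles the value. For the second step, this follows by giving each original vertex the label of a random copy. Let $E$ be the resulting edge set, and let $\Gamma$ be the number of left vertices.

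*Construction.* Take a prime $Q\ge\max\{L,|E|\}$ of polynomial size. At a right vertex of degree $\delta$, number the edges modulo $\delta$. For all $R_0\in\mathbb Z_\delta$ and $R_1,R_2\in\mathbb Z_Q$, form the tuple of edges

$$e_i:=\big(R_0+((R_1+iR_2)\bmod Q)\big)\bmod\delta,\qquad i=0,\dots,L-1 .$$

There are $|E|Q^2$ tuples in total. In a uniformly random tuple, each $e_i$ is uniform on $E$, so its left endpoint $a_i$ is uniform. Given the right vertex, two distinct positions take any prescribed pair of edges with probability at most $4/\delta^2$.

Draw $M$ independent uniform maps $\chi:\Sigma\to\mathbb Z_L$, and include all $L$ cyclic shifts of each. The matrix $H$ has a row for each left vertex $a$ and label $\sigma$, and a column for each tuple $\tau$ and map $\chi$. Its entries are

$$H_{(a,\sigma),(\tau,\chi)}:=\big|\{i:a_i=a,\ \chi(p_{e_i}(\sigma))=i\}\big|.$$

Thus $n=|E|Q^2LM$. Let $M$ be a fixed power of $N$ large enough that $M\ge n^{1-\gamma/4}$. Then $\ln n=\Theta(L)$, and $\alpha:=(1-\gamma)\ln n/\ln\ln n$ is $o(L)$.

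Set $d=\kappa=\mathbf 1$ and $\hat h=H\mathbf 1-\zeta$. The rows of $H$ are integral and non-zero, so Assumption 4 holds and the upper bounds in the covering form are redundant. By duality,

$$D-\phi_\Gamma=\max\{\mathbf 1^\top\lambda:\lambda\ge0,\ H^\top\lambda\le\mathbf 1,\ |\operatorname{supp}\lambda|\le\Gamma\}.\tag{12}$$

*Instances of value one.* The indicator $\lambda$ of the left labels in a satisfying labeling has $H^\top\lambda=\mathbf 1$. Hence $D-\phi_\Gamma\ge\Gamma$.

*A property of the random maps.* Consider the events

$$\sum_{l=1}^tw_l\,\mathbf 1[\chi(\sigma_l)=i_l]>\alpha,\tag{13}$$

with $t\le L^4$ and arbitrary labels, positions and real weights. Half-spaces cut out at most $2^{(t+1)^2}$ subsets of $\{0,1\}^t$, so there are $\exp(O(L^8))$ such events. If an event has probability at least $n^{-(1-\gamma/2)}$ under a uniform map, all $M$ maps miss it with probability at most $\exp(-n^{\gamma/4})$. Hence, with probability $1-o(1)$, every such event occurs for some drawn map. We assume this from now on.

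*Instances of value $O(L^{-10})$.* Suppose that $D-\phi_\Gamma\ge\Gamma/\alpha$. By (12), some $\lambda\ge0$ has at most $\Gamma$ non-zero entries, $\mathbf 1^\top\lambda=\Gamma$ and $H^\top\lambda\le\alpha\mathbf 1$. Define the lists $\mathcal L_a:=\{\sigma:\lambda_{a\sigma}>0\}$. For each tuple, let

$$W:=\frac1L\sum_i\sum_\sigma\lambda_{a_i\sigma},\qquad t:=\sum_i|p_{e_i}(\mathcal L_{a_i})|,\qquad T:=\frac tL .$$

Then $\mathbb EW=1$ and $\mathbb ET\le1$. Averaging the entries of $H^\top\lambda$ over the shifts of one map shows that $W\le\alpha$ for every tuple.

Call a tuple *good* if its lists have at most $L^3$ elements each and their projections are pairwise disjoint. By Markov's inequality, a tuple contains a longer list with probability at most $L^{-2}$.

To bound intersections, label each left vertex with a random member of its list. Label each right vertex by choosing a random incident edge and projecting a fresh random member of the corresponding list. Empty lists give arbitrary labels. This labeling satisfies an $O(L^{-10})$ fraction of the edges in expectation. So two independent edges at a right vertex, chosen in proportion to its degree, have short lists with intersecting projections with probability $O(L^6L^{-10})$. A union bound over pairs of positions shows that a tuple is good with probability $1-O(L^{-2})$. Since $W\le\alpha$, we get $\mathbb E[W\mathbf 1_{\rm good}]=1-o(1)$.

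Put $\varepsilon:=\gamma/4$. Comparing expectations shows that, for large $N$, some good tuple satisfies

$$T+\varepsilon\le(1+2\varepsilon)W .$$

For this tuple, $W\ge\varepsilon/2$, $T\le2\alpha$ and $1\le t\le L^4$. The entry of $H^\top\lambda$ for this tuple and a map $\chi$ has the form of the left side of (13), with distinct labels and total weight $LW$. Under a uniform map, the $t$ indicators are independent with mean $1/L$.

Let $j:=\lfloor\alpha T/W\rfloor+1$, so that $j\le(1+2\varepsilon)\alpha+1$. Either $j=1$, or $j/T\le2\alpha/W\le4\alpha/\varepsilon$. In both cases $j\le t$ for large $N$. Among the cyclic rotations of any $j$-subset of the $t$ indicators, one has weight at least $jW/T>\alpha$. The probability $P^*$ of (13) therefore satisfies

$$P^*\ge\frac1t\binom tjL^{-j}\Big(1-\frac1L\Big)^{t-j}\ge\frac1t\Big(\frac Tj\Big)^je^{-2T}.$$

If $j=1$, then $j\ln(j/T)\le\ln L$. Otherwise $j\ln(j/T)\le(1+2\varepsilon+o(1))\,\alpha\ln\alpha$. Since $\ln t+2T=o(\ln n)$, for large $N$ we obtain

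$$\ln(1/P^*)\le\big((1+\gamma/2)(1-\gamma)+o(1)\big)\ln n\le(1-\gamma/2)\ln n .$$

Some drawn map therefore gives an entry of $H^\top\lambda$ above $\alpha$, which is a contradiction. Hence $D-\phi_\Gamma<\Gamma/\alpha$.

An algorithm as in (a) would return $D-\hat\psi\ge\Gamma$ on instances of value one. On instances of small value it would return $D-\hat\psi<\Gamma$ with probability $1-o(1)$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
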